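# The Price of Unobserved Actions in Return Distribution Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

We study return distribution matching (RDM) when the expert's actions are hidden. With known reward and transitions, Lazzati and Metelli (2025) match the expert's return distribution to Wasserstein error $\epsilon$ from $O(H^2/\epsilon^2)$ state-action trajectories, and leave state-only feedback open. We determine the minimax error from $N$ state trajectories, $n$ of which may be labeled with actions, in every communicating MDP whose average reward depends on the policy. Only three regimes occur. One of them is generic when there are at least as many states as actions. In it, the expected return can be matched without labels, but the RDM error has order

$$H/\sqrt N+\min\{\sqrt H,\;H^{3/4}/\sqrt n\}.$$

Thus no amount of state-only data removes an error of order $\sqrt H$. Below this floor, such data reduces the number of labeled trajectories to $H^{3/2}/\epsilon^2$ and no further. We compute the exact constant of the floor for estimation. We also show that the floor persists, up to a factor $\sqrt{\ln N}$, for experts that remember only their cumulative reward.

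## 1 Introduction

Imitation learning (IL) builds a policy from demonstrations, and its guarantees usually concern the expected return. To capture the expert's attitude to risk as well, Lazzati and Metelli (2025) proposed matching the whole return distribution in Wasserstein distance. When the reward and the transitions are known, their algorithm RS-KT needs $O(H^2/\epsilon^2)$ trajectories of length $H$, whatever the size of the MDP and the memory of the expert.

This guarantee requires the expert's actions. In many applications states are plentiful and actions are costly to record (Torabi et al., 2018; Baker et al., 2022), and Lazzati and Metelli name state-only feedback as a direction for future work. There is reason to expect a positive answer. If the actions available in each state induce linearly independent next-state distributions, then the transition noise can be inverted. States alone then determine the expert's occupancy measure, and also its policy when that policy is Markovian.

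We show that this reasoning fails for RDM. An expert with memory can base its later behavior on the part of its past return that the states do not reveal, without changing the law of the states. As a result, unlimited state-only data estimates the return distribution no better, asymptotically, than guessing the return of each trajectory separately.

**Contributions.**

- We formulate RDM from partly labeled state trajectories. We give a two-state MDP in which the mean is learnable at the usual rate, but the RDM error never falls below $H/8$ (Section 3).
- We prove matching lower and upper bounds for every communicating MDP with non-constant gain, for all $n$ and $N$. The lower bounds allow adaptive labeling. A convex program decides the regime and gives the constant of the floor (Section 4).
- We show that, even for experts that track only their cumulative reward, error $\epsilon$ below the floor requires $\exp(\Omega(H/\epsilon^2))$ state trajectories, down to constant $\epsilon$ (Section 5).

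Appendix A discusses earlier work and the ideas we borrow. Appendices B–D contain the proofs.

## 2 Preliminaries

**Notation.** For distributions on $\mathbb R$ with cumulative distribution functions (CDFs) $F_\eta,F_{\eta'}$, the Wasserstein distance is $\mathcal W(\eta,\eta')=\|F_\eta-F_{\eta'}\|_1$. It equals the largest gap between the expectations of a 1-Lipschitz function. We write $\kappa=\sqrt{2/\pi}$ for the mean absolute value of a standard normal variable. The positive constants $c,C,H_0$, and those hidden in $\asymp$, may depend on the MDP but never on $H,n,N$. They may change from line to line.

**Markov decision processes (MDPs).** An MDP has $S$ states, $A$ actions, a fixed initial state, transitions $p(s'|s,a)$ and rewards $r(s,a)\in[0,1]$. We write $pb(s,a)=\sum_{s'}p(s'|s,a)b(s')$. An episode of horizon $H$ has *state path* and *return*

$$Y=(s_1,\dots,s_{H+1}),\qquad G=\sum_{h=1}^H r(s_h,a_h).$$

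Policies are randomized and history-dependent, and $\eta^\pi$ is the law of $G$ under $\pi$. We describe some policies using private coins. This adds no power, since the conditional laws of the actions given the history define a policy with the same trajectory law. Following Lazzati and Metelli, $\Pi(r)$ is the class of policies that depend only on the stage, the state and the reward collected so far.

**Stationary policies.** Let $\mathcal P$ be the polytope of distributions $\mu$ on state-action pairs that satisfy $\sum_a\mu(s',a)=\sum_{s,a}\mu(s,a)p(s'|s,a)$ for all $s'$. The *gain* of $\mu$ is $\langle\mu,r\rangle$.

**Assumption 2.1.** The MDP is communicating, meaning that the uniform policy induces an irreducible chain, and the gain is not constant on $\mathcal P$.

Call a stationary policy *positive* if it gives every action positive probability. Under Assumption 2.1, positive policies correspond to the full-support points of $\mathcal P$. Each has a *bias* $b$ solving the Poisson equation (Puterman, 1994)

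$$\sum_a\pi(a|s)\,[r(s,a)+pb(s,a)]=b(s)+\langle\mu,r\rangle .$$

The terms $r(s_h,a_h)+b(s_{h+1})-b(s_h)-\langle\mu,r\rangle$ are then bounded martingale differences. Hence, from any initial state,

$$\Big\|\sum_{h\le t}r(s_h,a_h)-t\langle\mu,r\rangle\Big\|_{L^2}\le C_\pi\sqrt t. \tag{1}$$

We fix two positive policies $\pi^\uparrow,\pi^\downarrow$ with gains $J+\Delta$ and $J-\Delta$, where $\Delta>0$.

## 3 Return Distribution Matching from States

The learner knows $p$ and $r$, and sees the state paths of $N\ge1$ independent episodes of an expert $\pi^E$. It may request the actions of $n\le N$ episodes, chosen adaptively. We call these episodes *labeled*. The minimax error is

$$\mathcal E_H(n,N)=\inf_{\widehat\pi}\sup_{\pi^E}\mathbb E\,\mathcal W\big(\eta^{\widehat\pi},\eta^{\pi^E}\big).$$

Let $\mathcal E^{\rm est}_H(n,N)$ be the same quantity when the learner may output any distribution. Projecting an estimate onto the achievable return distributions at most doubles its error, so $\mathcal E^{\rm est}_H\le\mathcal E_H\le2\mathcal E^{\rm est}_H$.

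A *proxy* is a function of two consecutive states that estimates the reward without bias:

$$\sum_{s'}p(s'|s,a)\,\psi(s,s')=r(s,a)\qquad\text{for all }s,a.$$

Its variance is $w_\psi(s,a)=\sum_{s'}p(s'|s,a)(\psi(s,s')-r(s,a))^2$. Our results depend on

$$v=\min_{\text{proxies }\psi}\;\max_{\mu\in\mathcal P}\;\langle\mu,w_\psi\rangle, \tag{2}$$

with $v=\infty$ if there is no proxy. Since $\mathcal P$ has a full-support point, the minimum is attained. For the same reason, $v=0$ exactly when every feasible transition $(s,s')$ determines its reward.

If $v<\infty$, then $\sum_h\psi(s_h,s_{h+1})$ is unbiased for the expected return of every expert. Risk-neutral IL therefore has error $O(H/\sqrt N)$ without labels. The following elementary device makes RDM behave differently.

**Lemma 3.1 (Median split).** *Let $X$ and $Z$ be finitely supported random variables, with $X$ real. There is a sign $B$, computed from $(X,Z)$ and a private coin, that is fair, is independent of $Z$, and satisfies $\mathbb E[BX]=\min_\phi\mathbb E|X-\phi(Z)|$.*

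An expert can apply the lemma to its past return and its past states. It can then let either $B$ or $-B$ decide whether to earn much or little afterwards. An observer of the states cannot tell which rule is in use.

For example, take states and actions in $\{0,1\}$ and $r(s,a)=a$. Let the next state equal the action with probability $(1+\gamma)/2$. The only proxy is $\psi=\frac12+(s'-\frac12)/\gamma$, and $v=(1-\gamma^2)/(4\gamma^2)$.

**Proposition 3.2.** *In this MDP, let $H$ be even and $\gamma=1/\sqrt{2H}$. From $N$ state paths, the expected return of any expert can be matched with expected error at most $2H/\sqrt N$. Yet $\mathcal E_H(0,N)\ge H/8$ for every $N$.*

In this example the noise grows with the horizon. We now fix the MDP.

## 4 Minimax Rates

Assumption 2.1 holds from here on. Define

$$\rho_H=\min\{H,\;\kappa\sqrt{vH}\}.$$

### 4.1 Main Results

**Theorem 4.1.** *For all $H\ge H_0$, $N\ge1$ and $0\le n\le N$,*

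$$\mathcal E_H(n,N)\asymp\frac{H}{\sqrt N}+\min\Big\{\rho_H,\;\sqrt{\frac{H\rho_H}{n}}\Big\},$$

*where the minimum is $\rho_H$ if $n=0$.*

In words, every such MDP falls into one of three regimes. The last column gives the number of labeled episodes needed for error $\epsilon\le c\sqrt H$ when state paths are unlimited.

| Regime | Minimax error | Labeled episodes |
|---|---|---|
| $v=0$ | $H/\sqrt N$ | $0$ |
| $0<v<\infty$ | $H/\sqrt N+\min\{\sqrt H,H^{3/4}/\sqrt n\}$ | $\Theta(H^{3/2}/\epsilon^2)$ |
| $v=\infty$ | $H/\sqrt{n+1}$ | $\Theta(H^2/\epsilon^2)$ |

The middle regime holds whenever all transition probabilities are positive, the vectors $p(\cdot|s,a)$ are linearly independent at each $s$, and the reward depends on the action. It is therefore generic when $2\le A\le S$. Its floor is large for the purposes of risk: by Eq. (1), the entire fluctuation of the return under a positive stationary policy is $O(\sqrt H)$. Taking $n=N$ also shows that the $H^2/\epsilon^2$ bound of RS-KT is tight in all three regimes.

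**Theorem 4.2.** *Let $0<v<\infty$. If $H\to\infty$, $n=o(\sqrt H)$ and $N/H\to\infty$, then*

$$\mathcal E^{\rm est}_H(n,N)=(1+o(1))\sqrt{2vH/\pi}.$$

*The same holds for $\mathcal E_H(n,N)$ if every state has an action of reward $0$ and an action of reward $1$.*

So the first $o(\sqrt H)$ labeled episodes do not even improve the constant. The obstruction also affects a single Conditional Value at Risk (CVaR), the target of earlier risk-sensitive IL (Lacotte et al., 2019).

**Corollary 4.3.** *Let $0<v<\infty$. There are two experts with the same law of $Y$ and the same occupancy measure whose return distributions are at distance at least $(2-o(1))\rho_H$. Their CVaRs at level $1/2$ also differ by at least $(2-o(1))\rho_H$.*

### 4.2 A Family of Hard Experts

We first need a policy whose return is as hard as possible to guess from its states.

**Lemma 4.4 (Hiding).** *Let $0<v<\infty$ and $\alpha\in(0,1)$. There are constants $j,C_\alpha,T_\alpha$ and, for each $T\ge T_\alpha$, a $T$-step policy that satisfies, from every initial state,*

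$$\min_\phi\mathbb E|G-\phi(Y)|\ge\alpha\kappa\sqrt{vT},\qquad\|G-jT\|_{L^2}\le C_\alpha\sqrt T.$$

The median split turns this uncertainty about one episode into uncertainty about the distribution. It can do so at many levels of return at once.

**Lemma 4.5 (Twin experts).** *In the setting of Lemma 4.4, let $K,m\ge1$ be integers with $T=H-(2K-1)m\ge T_\alpha$. There are policies $\pi_{k,\xi}$, for $0\le k<K$ and $\xi=\pm1$, and intervals $\mathcal I_k$ with disjoint interiors, such that:*

1. *the laws of $Y$ and of each $(s_h,a_h,s_{h+1})$ under $\pi_{k,\xi}$ do not depend on $\xi$;*
2. *the return CDFs satisfy $\int_{\mathcal I_k}|F_{k,+}-F_{k,-}|\ge2\big(\alpha\kappa\sqrt{vT}-C'_\alpha H/m\big)$.*

With $m\asymp\sqrt H$ there is room for $K\asymp\sqrt H$ levels. Each carries its own unknown sign, and a labeled episode gives information about only one of them. This is the source of the exponent $3/4$.

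### 4.3 A Matching Algorithm

> **Algorithm 1 (RS-KT from states).**
> 1. If $v<\infty$, take $\psi$ attaining Eq. (2), and let $\phi(Y)$ be $\sum_h\psi(s_h,s_{h+1})$ clipped to $[0,H]$. Otherwise let $\phi=0$.
> 2. Set $\widehat F(x)=\frac1N\sum_{i\le N}\mathbf 1\{\phi(Y_i)\le x\}$.
> 3. If $n\rho_H\ge H$, label the first $n$ episodes and add $\frac1n\sum_{i\le n}\big(\mathbf 1\{G_i\le x\}-\mathbf 1\{\phi(Y_i)\le x\}\big)$ to $\widehat F(x)$.
> 4. Return a policy $\widehat\pi$ that minimizes $\|F_{\eta^\pi}-\widehat F\|_1$.

**Lemma 4.6.** *Let $\bar\rho=\sup_\pi\mathbb E^\pi|G-\phi(Y)|$, and let $F$ be the expert's return CDF. Then $\bar\rho\le(1+o(1))\rho_H$, and*

$$\mathbb E\|\widehat F-F\|_1\le\frac{H}{2\sqrt N}+\begin{cases}\bar\rho&\text{if }n\rho_H<H,\\ \sqrt{H\bar\rho/n}&\text{otherwise.}\end{cases}$$

Step 1 is a convex program. Step 4 can be solved up to an additive $O(H\theta)$ by the linear program of RS-KT, with rewards rounded to a grid of width $\theta$.

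## 5 Experts That Track Only the Cumulative Reward

The experts of Lemma 4.5 use their whole history. Optimal policies for CVaR and for expected utility need only the cumulative reward (Bäuerle and Ott, 2011; Bäuerle and Rieder, 2014). One might therefore hope to avoid the floor by assuming $\pi^E\in\Pi(r)$. This gains very little.

**Theorem 5.1.** *Let $v>0$, $n=0$, $H\ge H_0$ and $N\le e^{cH}$. For every learner there is an expert in $\Pi(r)$ on which its expected error is at least $c\sqrt{H/\ln(2N)}$.*

In words, polynomially many state paths lower the floor by at most a factor $O(\sqrt{\ln H})$. Reaching error $\epsilon\in[C,c\sqrt H]$ requires $\exp(\Omega(H/\epsilon^2))$ of them.

## 6 Conclusion

We determined how much of the action information used by RS-KT can be dispensed with. An unbiased estimate of the reward from consecutive states suffices for the mean. For the return distribution, states alone suffice only when they reveal the reward exactly. Between the two, unlabeled data saves a factor of order $\sqrt H$ in labels.

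**Limitations and future directions.** Our constants depend on the MDP. For policies in general MDPs, the constant of the floor is known only within a factor of two. Theorem 5.1 leaves a factor $\sqrt{\ln N}$ open. The hard experts randomize, and we do not claim that they optimize a risk measure. Deterministic experts and MDPs of constant gain remain to be studied.

## A Additional Related Work

**IL from observations.** The guarantees of Sun et al. (2019) and Kidambi et al. (2021) concern expected costs that depend only on states, so $v=0$ there. Yang et al. (2019) trace the gap between state-only and state-action imitation to disagreement between inverse dynamics models. Our twin experts have identical inverse dynamics models at every stage, so the obstruction here is different. Schur (2026) studies the identification of latent actions and unknown dynamics. We know of no earlier bounds for RDM from states.

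**Estimation with few labels.** Step 3 of Algorithm 1 is the difference estimator of survey sampling (Rao et al., 1990), also used in prediction-powered inference (Angelopoulos et al., 2023). Hirata et al. (2026) study related estimators of distributions. Proxies correspond to the unbiased loss estimates of partial monitoring (Piccolboni and Schindelhauer, 2001). Our contribution is the proof that these simple tools cannot be beaten for RDM.

**Lower-bound techniques.** Signaling the side of a conditional median is the idea of Horstein's (1963) feedback code. Acting on private information without altering the law of public observations also appears in Kyle (1985). Lemma 4.4 uses a least favorable direction in the sense of Hájek and Le Cam, and Lemma C.1 is a version of Assouad's method; see van der Vaart (1998) for both. Oscillating alternatives like those of Theorem 5.1 are classical in deconvolution (Fan, 1991; Dedecker and Michel, 2013).

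## B Proofs for Section 3

**Proof of Lemma 3.1.** Let $\phi(Z)$ be a conditional median of $X$. It minimizes $\mathbb E|X-\phi(Z)|$. Set $B=\operatorname{sign}(X-\phi(Z))$, breaking ties at random so that $\mathbb P(B=1|Z)=1/2$. This is possible because each strict tail has conditional mass at most $1/2$. Then $\mathbb E[B\phi(Z)]=0$, so $\mathbb E[BX]=\mathbb E|X-\phi(Z)|$. ∎

**Proof of Proposition 3.2.** The proxy sum equals $G$ plus a martingale of variance $vH\le H^2/2$. Its standard deviation is therefore at most $H/2+H/\sqrt2\le2H$. Average it over the data and clip to $[0,H]$. Every value in this interval is the expected return of some policy, which proves the first claim.

For the second claim, let the expert draw a uniform action and repeat it for $H/2$ steps. Call the resulting return and path $G'$ and $Y'$. The two conditional laws of $Y'$ have Hellinger affinity $(1-\gamma^2)^{H/4}$. Their total variation distance is thus at most $\gamma\sqrt{H/2}=1/2$, and

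$$\min_\phi\mathbb E|G'-\phi(Y')|\ge\frac H2\cdot\frac{1-1/2}{2}=\frac H8.$$

Take $B$ from Lemma 3.1. For $\xi=\pm1$, let expert $\xi$ set $U=\xi B$. In the second half it always plays $1$ if $U=1$, and always plays $0$ otherwise.

The law of $(Y',U)$ does not depend on $\xi$, so neither does the law of $Y$. Moreover, $|G-H/2|=U(G-H/2)$. The two expectations of this 1-Lipschitz function of $G$ differ by $2\mathbb E[BG']\ge H/4$. Every learner therefore has expected error at least $H/8$ on one of the two experts. ∎

## C Additional Results and Proofs for Section 4

We use the martingale central limit theorem (CLT) in the following form (Hall and Heyde, 1980, Section 3.2). For each $T$, let $M_T$ be a sum of $T$ martingale differences bounded by a fixed constant. If the average of their conditional variances tends in probability to a constant $\varsigma^2$, then $M_T/\sqrt T\Rightarrow\mathcal N(0,\varsigma^2)$.

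### C.1 Proofs of the Main Results

The lower bounds use Lemma C.1, stated at the end of this subsection.

**Proof of Theorem 4.1.** Step 4 gives $\mathcal W(\eta^{\widehat\pi},\eta^{\pi^E})\le2\|\widehat F-F\|_1$, so Lemma 4.6 proves the upper bound. We bound the two terms from below separately.

*The term $H/\sqrt N$.* By Eq. (1), the expected returns of $\pi^\uparrow$ and $\pi^\downarrow$ differ by at least $\Delta H$ for large $H$. Apply Lemma C.1 to this pair, with $K=1$ and $\mathcal I_0=[0,H]$. It gives $\mathcal E_H(n,N)\ge\mathcal E^{\rm est}_H(N,N)\ge cH/\sqrt N$. This settles the case $v=0$.

*The second term when $v=\infty$.* At some state $s$ the proxy equations have no solution. Hence there is $d\in\mathbb R^A$ with $\sum_ad(a)p(\cdot|s,a)=0$ and $\sum_ad(a)r(s,a)\ne0$. The first identity implies $\sum_ad(a)=0$. Perturb the uniform policy at $s$ by small multiples of $d$ and of $-d$. The two resulting positive policies have the same law of $Y$ and different gains. Lemma C.1 with $K=1$ gives the bound $cH\min\{1,n^{-1/2}\}$.

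*The second term when $0<v<\infty$.* Use Lemma 4.5 with $\alpha=1/2$, $m=\lceil\Lambda\sqrt H\rceil$ and $K=\lfloor H/(4m)\rfloor$. Then $T\ge H/2$. For a large enough constant $\Lambda$, the separation in item 2 is at least $c\sqrt H$. Since $K\asymp\sqrt H$, Lemma C.1 gives the bound $c\sqrt H\min\{1,H^{1/4}/\sqrt n\}$. ∎

**Proof of Theorem 4.2.** For large $H$, step 3 is skipped, so $\widehat F$ is a CDF. Lemma 4.6 then gives $\mathcal E^{\rm est}_H\le(1+o(1))\rho_H$. If rewards $0$ and $1$ are always available, a policy can draw from $\widehat F$, round to an integer and collect exactly that return. This adds at most $1/2$ to the error.

For the lower bound, put

$$\omega=\big(\sqrt H/(n+1)\big)^{1/3}\to\infty,\qquad m=\lceil\omega\sqrt H\rceil,\qquad K=\lceil\omega(n+1)\rceil.$$

Then $Km=O(H/\omega)$, so $T/H\to1$. Also $H/m=o(\sqrt H)$ and $n/K\to0$. Lemmas 4.5 and C.1, with $\beta=1$, give $\mathcal E^{\rm est}_H\ge(\alpha-o(1))\rho_H$ for every $\alpha<1$. ∎

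**Proof of Corollary 4.3.** Use Lemma 4.5 with $K=1$ and $m=\lceil H^{2/3}\rceil$, and let $\alpha\to1$ slowly. This proves all claims except the one on CVaR.

For that claim we use the notation of Appendix C.3 and the identity $\mathrm{CVaR}_{1/2}=\mathbb EG-\min_x\mathbb E|G-x|$. Since $U$ is fair,

$$\mathbb E[UG]\le\min_x\mathbb E|G-x|\le\mathbb E|G-x_0|\le\mathbb E[UG]+2\,\mathbb E(|D|-m\Delta)_+.$$

The last term is $O(H/m)$. The two experts have equal means, and their values of $\mathbb E[UG]$ differ by $2\mathbb E[BG']\ge2\alpha\kappa\sqrt{vT}$. ∎

**Lemma C.1 (Testing).** *Let $\pi_{k,\xi}$, for $0\le k<K$ and $\xi=\pm1$, be policies whose laws of $Y$ do not depend on $\xi$. Suppose $\int_{\mathcal I_k}|F_{k,+}-F_{k,-}|\ge2\lambda>0$ for intervals $\mathcal I_k$ with disjoint interiors. Then, for every $\beta\in(0,1]$,*

$$\mathcal E^{\rm est}_H(n,N)\ge\lambda\beta\big(1-\beta\sqrt{n/K}\big).$$

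*In particular, $\mathcal E^{\rm est}_H(n,N)\ge\frac\lambda4\min\{1,\sqrt{K/n}\}$. If $n=N$, the condition on $Y$ is not needed.*

**Proof.** Draw $\sigma$ uniformly from $\{\pm1\}^K$. In each episode, expert $\pi_\sigma$ draws a uniform $k$ and a sign $\xi$ of mean $\beta\sigma_k$, and plays $\pi_{k,\xi}$.

Reveal all the levels $k_i$ to the learner. The pairs $(k_i,Y_i)$ are independent of $\sigma$. Given these pairs and $\sigma$, the signs $\xi_i$ are independent with means $\beta\sigma_{k_i}$. When episode $i$ is labeled, reveal $\xi_i$ as well. Its actions then carry no further information about $\sigma$. If $n=N$, we instead reveal all $(k_i,\xi_i)$ first, after which the episodes carry no further information.

The likelihood factorizes over the coordinates of $\sigma$, even under adaptive labeling. So the posterior remains a product measure. Let $y_k$ be the posterior mean of $\sigma_k$. One label changes a single $y_k$ by a martingale increment. This increment is zero if $|y_k|=1$, and otherwise has variance

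$$\frac{\operatorname{Cov}(\sigma_k,\xi)^2}{\operatorname{Var}\xi}=\frac{\beta^2(1-y_k^2)^2}{1-\beta^2y_k^2}\le\beta^2.$$

After $n$ labels, $\sum_k\mathbb Ey_k^2\le n\beta^2$. Hence $\sum_k\mathbb E|y_k|\le\beta\sqrt{nK}$.

Flipping $\sigma_k$ changes the expert's CDF by $\pm\frac\beta K(F_{k,+}-F_{k,-})$. Condition on the data and on the other coordinates. By the triangle inequality, every estimate has posterior expected $L^1(\mathcal I_k)$ error at least $\frac{1-|y_k|}2\cdot\frac{2\beta\lambda}K$. Summing over $k$ and taking expectations proves the first bound. For the second, take $\beta=\min\{1,\frac12\sqrt{K/n}\}$. ∎

### C.2 Proof of Lemma 4.4

*Choice of a direction.* The objective in Eq. (2) is convex and continuous in $\psi$, and linear in $\mu$ on a compact convex set. By the minimax theorem, $v=\max_\mu v_\mu$, where $v_\mu=\inf_\psi\langle\mu,w_\psi\rangle$. Since $w_\psi\ge0$, mixing a maximizer with a small amount of a full-support point gives a full-support $\mu$ with $v_\mu>\alpha^2v$.

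Let $\pi$ be the policy of $\mu$. Write $\mathsf E$ for expectation over $(s,a,s')\sim\mu(s,a)p(s'|s,a)$. Proxies are the solutions of $\mathsf E[\psi|s,a]=r$, and they satisfy $\langle\mu,w_\psi\rangle=\mathsf E\psi^2-\mathsf Er^2$. So $v_\mu$ is attained by the solution of minimum norm. That solution lies in the range of the adjoint map, which means $\psi=\mathsf E[\ell|s,s']$ for some function $\ell(s,a)$. Define

$$\bar r=\mathsf E[r|s,s'],\qquad d=\ell-r,\qquad z=\mathsf E[d|s,s']=\psi-\bar r,$$

and put $I=\mathsf Ez^2$ and $u=\mathsf E(r-\bar r)^2$.

The residual $\psi-r$ is orthogonal to functions of $(s,a)$. The residual $r-\bar r$ is orthogonal to functions of $(s,s')$. Therefore

$$\mathsf E[d|s]=0,\qquad I+u=v_\mu,\qquad\mathsf E[(r-\bar r)d]=\mathsf E[zd]=I. \tag{3}$$

*The policy.* By Eq. (3), $\pi_t(a|s)=\pi(a|s)(1+t\,d(s,a))$ is a positive policy for $|t|\le t_0$, for some $t_0>0$. The hiding policy draws $\tau\sim\mathcal N(0,L^2)$ once, with $L$ chosen below. It then plays $\pi_t$ with $t=\tau/\sqrt T$, or with $t=0$ if $|\tau|>t_0\sqrt T$.

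Let $j$ and $b$ be the gain and bias of $\pi$. Under $\pi_t$, the bounded terms $r(s_h,a_h)+b(s_{h+1})-b(s_h)-j$ have conditional means $O(|t|)$. This gives $\|G-jT\|_{L^2}=O((1+L)\sqrt T)$.

*The Gaussian limit.* Predicting $G/\sqrt T$ from $Y$ is equivalent to predicting

$$X_T=T^{-1/2}\sum_{h\le T}\big(r(s_h,a_h)-\bar r(s_h,s_{h+1})\big).$$

Under $\pi$, from any initial state, the empirical frequencies of the pairs $(s_h,s_{h+1})$ converge to their law under $\mathsf E$. Since $\mathsf E[z|s]=0$, the martingale CLT gives

$$Z_T=T^{-1/2}\sum_{h\le T}z(s_h,s_{h+1})\Rightarrow\zeta\sim\mathcal N(0,I).$$

By Skorokhod's representation, we may couple the paths for different $T$ so that both convergences hold almost surely. Fix such a sequence of paths, and fix $\tau$.

- The likelihood ratio of $Y$ under $\pi_t$ and under $\pi$ is $\prod_h(1+t\,z(s_h,s_{h+1}))$. It tends to $e^{\tau\zeta-\tau^2I/2}$.
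- Given $Y$, the actions under $\pi_t$ are independent. Each has its conditional law under $\pi$, reweighted by $(1+td)/(1+tz)$. By Eq. (3), the conditional mean of $X_T$ tends to $\tau I$. Its conditional variance tends to $u$. Its conditional law therefore tends to $\mathcal N(\tau I,u)$.

Write the error of the best predictor $x_T(Y)$ as an expectation under $\pi$ of an integral over $\tau$, using the likelihood ratio. Apply Fatou's lemma to the outer expectation. For each sequence of paths, pass to a subsequence that attains the lower limit and on which $x_T$ converges in $[-\infty,\infty]$. Apply Fatou's lemma again to the inner integral. With $Z$ standard normal, we obtain

$$\liminf_T\,\mathbb E|X_T-x_T(Y)|\ge\mathbb E_\zeta\inf_x\,\mathbb E_{\tau,Z}\Big[e^{\tau\zeta-\tau^2I/2}\,\big|\tau I+\sqrt u\,Z-x\big|\Big].$$

The right side is the Bayes error of predicting $\tau I+\sqrt uZ$ from one observation with law $\mathcal N(\tau I,I)$. The posterior of $\tau$ is Gaussian with variance $L^2/(1+IL^2)$. So this error equals

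$$\kappa\sqrt{u+\frac{I^2L^2}{1+IL^2}}.$$

As $L\to\infty$ it tends to $\kappa\sqrt{v_\mu}>\alpha\kappa\sqrt v$. Fix $L$ large enough that it exceeds $\alpha\kappa\sqrt v$. There are finitely many initial states, so one $T_\alpha$ serves for all of them. ∎

### C.3 Proof of Lemma 4.5

Policy $\pi_{k,\xi}$ has three phases.

1. It plays $\pi^\uparrow$ for $2km$ steps and then $\pi^\downarrow$ for $2(K-1-k)m$ steps.
2. It plays the hiding policy for $T$ steps. Let $G'$ be the total reward so far, and let $Y'$ be the path so far, including the current state. It computes the sign $B$ of Lemma 3.1 for $(G',Y')$ and sets $U=\xi B$.
3. For the last $m$ steps it plays $\pi^\uparrow$ if $U=1$, and $\pi^\downarrow$ otherwise.

*Item 1.* The first two phases do not depend on $\xi$. For both values of $\xi$, the sign $U$ is fair and independent of $Y'$. Phase 3 depends on the past only through $U$ and the current state. Hence the joint law of $Y'$, $U$ and the whole of phase 3 does not depend on $\xi$. Item 1 follows.

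*Item 2.* Revealing all of phase 1 can only help a predictor of $G'$. So Lemmas 3.1 and 4.4 give

$$\mathbb E[BG']\ge\alpha\kappa\sqrt{vT}. \tag{4}$$

Define

$$x_k=2(K-1)m(J-\Delta)+4km\Delta+jT+mJ,\qquad D=G-x_k-Um\Delta.$$

Applying Eq. (1) and Lemma 4.4 to the successive phases gives $\mathbb ED^2=O(H)$. Here and below, the constant depends on $\alpha$.

The intervals $\mathcal I_k=[x_k-2m\Delta,\,x_k+2m\Delta]$ have disjoint interiors. The function $f(g)=\min\{|g-x_k|,2m\Delta\}$ is 1-Lipschitz and constant outside $\mathcal I_k$. If $|D|\le m\Delta$, then $f(G)=m\Delta+UD$. In all cases, $|f(G)-m\Delta|\le|D|$. Therefore

$$\mathbb E\big|f(G)-m\Delta-UD\big|\le2\,\mathbb E\big[|D|\,\mathbf 1\{|D|>m\Delta\}\big]=O(H/m). \tag{5}$$

We conclude that

$$\begin{aligned}\int_{\mathcal I_k}|F_{k,+}-F_{k,-}|&\overset{(a)}\ge\mathbb E_{k,+}f(G)-\mathbb E_{k,-}f(G)\\&\overset{(b)}\ge\mathbb E_{k,+}[UD]-\mathbb E_{k,-}[UD]-O(H/m)\\&\overset{(c)}=2\,\mathbb E[BG']-O(H/m).\end{aligned}$$

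Step (a) is integration by parts, and step (b) is Eq. (5). Step (c) holds because $\mathbb E[UG']=\xi\,\mathbb E[BG']$ is the only part of $\mathbb E[UD]$ that depends on $\xi$. Eq. (4) completes the proof. ∎

### C.4 Proof of Lemma 4.6

*Prediction error.* If $v=\infty$, then $\bar\rho\le H=\rho_H$. If $v=0$, then $w_\psi=0$ and $\phi(Y)=G$.

Now let $0<v<\infty$. Linear programming duality for the maximum over $\mathcal P$ gives a function $b$ such that

$$\chi(s,a):=v+b(s)-pb(s,a)-w_\psi(s,a)\ge0\qquad\text{for all }s,a.$$

Let $\varepsilon_h$ be independent fair signs, independent of the episode, and set

$$M_H=\sum_{h\le H}\Big(\psi(s_h,s_{h+1})-r(s_h,a_h)+\varepsilon_h\sqrt{\chi(s_h,a_h)}\Big).$$

Clipping can only reduce the error. So Jensen's inequality over the signs gives $\mathbb E|G-\phi(Y)|\le\mathbb E|M_H|$.

Given the past and $(s_h,a_h)$, the $h$-th summand is bounded and centered, with variance $v+b(s_h)-pb(s_h,a_h)$. These variances add up to

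$$vH+b(s_1)-b(s_{H+1})+\sum_{h\le H}\big(b(s_{h+1})-pb(s_h,a_h)\big).$$

This is $vH+O(\sqrt H)$ in $L^2$, uniformly over policies. Along any sequence of policies, the martingale CLT gives $M_H/\sqrt H\Rightarrow\mathcal N(0,v)$. The second moments of $M_H/\sqrt H$ are bounded, so $\mathbb E|M_H|/\sqrt H\to\kappa\sqrt v$.

*Estimation error.* At each $x\in[0,H]$, the average in step 2 has standard deviation at most $1/(2\sqrt N)$. Its mean is the CDF of $\phi(Y)$, which is within $\bar\rho$ of $F$ in $L^1$. This proves the first case.

Step 3 removes the bias. Let $\delta(x)=\mathbf 1\{G\le x\}-\mathbf 1\{\phi(Y)\le x\}$, so that $\int\delta(x)^2dx=|G-\phi(Y)|$. By the Cauchy–Schwarz inequality, the expected $L^1$ fluctuation of the added term is at most

$$\int_0^H\sqrt{\mathbb E\delta(x)^2/n}\;dx\le\sqrt{H\bar\rho/n}.\qquad∎$$

## D Proofs for Section 5

**Proof of Theorem 5.1.** Since $v>0$, some transition $(\bar s,\bar s')$ is feasible under two actions $a^0,a^1$ with $\delta=r(\bar s,a^1)-r(\bar s,a^0)>0$.

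Let $J_0$ and $b$ be the gain and bias of the uniform policy. Define

$$X_h=\sum_{i<h}\big(r(s_i,a_i)-J_0\big)+b(s_h),\qquad e(s,a)=r(s,a)-J_0+pb(s,a)-b(s).$$

The increments of $X_h$ are bounded by a constant $C_0$, and have conditional mean $e(s_h,a_h)$. The Poisson equation gives $\sum_ae(s,a)=0$. For $\mu\in\mathcal P$ we have $\langle\mu,e\rangle=\langle\mu,r\rangle-J_0$, which is not constant. Hence $V(s)=\frac1A\sum_ae(s,a)^2$ is positive at some state.

*The experts.* For an integer $M\ge2$, let

$$t=\frac{\pi}{M\delta},\qquad m=\Big\lfloor\frac1{8C_0t}\Big\rfloor,\qquad T=H-m,$$

and suppose $m\le H/2$. Expert $\xi=\pm1$ plays uniformly for $T$ steps. Afterwards it plays $a$ with probability

$$\frac1A\Big(1-\xi\,\frac{e(s_h,a)\sin(tX_h)}{2C_0}\Big)\ge\frac1{2A}.$$

Both experts belong to $\Pi(r)$.

*Their state laws are close.* Call a step $h\le T$ *ambiguous* if $(s_h,s_{h+1})=(\bar s,\bar s')$ and $a_h\in\{a^0,a^1\}$. Each block of $S$ steps contains an ambiguous step with conditional probability at least $c$. So their number $\ell$ is at least $cH$, except with probability $e^{-cH}$.

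Condition on $Y'=(s_1,\dots,s_{T+1})$, on the set of ambiguous steps, and on the other actions up to step $T$. Then $X_{T+1}$ is a constant plus $\delta\cdot\mathrm{Bin}(\ell,q)$, for a fixed $q\in(0,1)$. For $1\le|j|\le M$, the $j$-th Fourier coefficient of this binomial modulo $2M$ has squared modulus

$$\Big(1-4q(1-q)\sin^2\frac{\pi j}{2M}\Big)^{\ell}\le e^{-4q(1-q)\ell j^2/M^2}.$$

By Parseval's identity, the binomial modulo $2M$ is within $Ce^{-c\ell/M^2}$ of uniform in total variation.

Let $\Theta=tX_{T+1}\bmod2\pi$ and $\varepsilon=Ce^{-cH/M^2}$. Up to a total variation error $\varepsilon$ in the law of $(Y',\Theta)$, the angle $\Theta$ is conditionally uniform on $2M$ equally spaced points. That ideal law is invariant under adding a half turn to $\Theta$. Adding a half turn also exchanges the continuations of the two experts. Their laws of $Y$ are therefore within $2\varepsilon$ in total variation.

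*Their return distributions are far apart.* Suppose $\varepsilon\le1/8$. For $h>T$, Taylor's theorem gives

$$\xi\,\mathbb E_\xi\big[\cos(tX_{h+1})-\cos(tX_h)\,\big|\,\text{past},s_h\big]\ge\frac{t\sin^2(tX_h)\,V(s_h)}{2C_0}-\frac{t^2C_0^2}2. \tag{6}$$

The function $\sin^2$ is 1-Lipschitz, and $tX_h$ moves by at most $1/8$ in the last $m$ steps. Hence $\sin^2(tX_h)\ge(\sin^2\Theta-1/8)_+$. The average of $\sin^2$ over $2M$ equally spaced angles is $1/2$, so this lower bound has mean at least $1/2-\varepsilon-1/8\ge1/4$.

Every action has probability at least $1/(2A)$ and the MDP is communicating. Thus, given the first $T$ steps, $\sum_{h>T}V(s_h)$ has mean at least $c\lfloor m/S\rfloor$.

Sum Eq. (6) over $h$ and over both signs. The terms $\cos\Theta$ cancel, and we get

$$\mathbb E_+\cos(tX_{H+1})-\mathbb E_-\cos(tX_{H+1})\ge ct\lfloor m/S\rfloor-C_0^2mt^2\ge c_1>0,$$

once $M$ exceeds a constant $M_0$. Now $X_{H+1}=G-HJ_0+b(s_{H+1})$, and $g\mapsto\cos(t(g-HJ_0))/t$ is 1-Lipschitz. After enlarging $M_0$, the two return distributions are therefore at distance at least $c_1/t-2\|b\|_\infty\ge cM$.

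*Choice of $M$.* Take $M=\lfloor c_2\sqrt{H/\ln(2N)}\rfloor$. For a small enough constant $c_2$, we have $\varepsilon\le1/(8N)$ and $m\le H/2$. The conditions $H\ge H_0$ and $N\le e^{cH}$ ensure $M\ge M_0$. The laws of the two datasets are then within $2N\varepsilon\le1/4$ in total variation. By the triangle inequality, every learner has expected error at least $\frac12\cdot\frac34\cdot cM$ on one of the two experts. ∎
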